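# A SUM-OF-SQUARES PROOF OF THE CHARACTERIZATION OF D-OPTIMAL $2^k$ FACTORIAL DESIGNS WITH BINARY RESPONSE

Claude

*Autonomous unpublished manuscript*

***Abstract:*** We revisit the characterization, due to Yang, Mandal and Majumdar, of locally D-optimal allocations for two-level factorial experiments with a binary response. Existing proofs pass from first-order conditions to global optimality through the concavity of the log determinant or a related determinant inequality. We give a short, complete proof that uses no such inequality, no eigenvalues and no matrix factorization. One sum of squares shows that all allocations satisfying the conditions have the same information matrix. Since an optimal allocation is among them, they are all optimal. As consequences, we recover the criterion for minimally supported designs and show that the lift-one algorithm converges to the optimal value without modification.

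*Key words and phrases:* D-optimality, equivalence theorem, generalized linear model, lift-one algorithm, sum of squares.

## 1. Introduction

The purpose of this paper is to prove, with as little machinery as possible, the test for local D-optimality given by Yang, Mandal and Majumdar (2016, Theorem 3.1.1), whom we abbreviate as YMM. Their theorem concerns a generalized linear model for a binary response with $k$ two-level factors. It decides optimality by one additional determinant per experimental condition, and it is the basis of their search algorithms.

Three routes to this result are available in the literature.

1. YMM express the criterion as a polynomial along certain segments, maximize that polynomial, and show that the segments provide a basis of directions. They then appeal to the concavity of the log determinant.
2. As YMM point out, the result is a form of the equivalence theorem of Kiefer and Wolfowitz (1960). The usual proof of that theorem also rests on concavity; see Duan et al. (2021) and Cui (2026, Theorem 4.4.1) for recent accounts.
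3. The shortest variant known to us replaces concavity by the arithmetic–geometric mean inequality for the eigenvalues of a ratio of two information matrices.

All three need an inequality comparing the determinants of two different matrices, and this inequality carries the sufficiency half of the theorem. We show that it can be dispensed with. We compare the candidate with a single optimal design and prove that their information matrices are *equal*. This takes one multiplication of matrices and the fact that squares are nonnegative.

The ingredients have precedents. The formula for the determinant under a one-point change, and its use for necessity, are classical (Kiefer and Wolfowitz (1960), Fedorov (1972)). Adding the first-order conditions at two points to show that the points coincide is the method of Rosen (1965). Our sum of squares is an explicit form of the known inequality $\operatorname{tr}\{(A-B)(B^{-1}-A^{-1})\}\ge0$ for positive definite matrices (Abadir and Magnus (2005); Belmega, Lasaulce and Debbah (2009a, Lemma 2.1)). The closest argument we know is that of Belmega, Lasaulce and Debbah (2009b), who combine such trace inequalities with Rosen's method to prove uniqueness of equilibria in concave games. Our contribution is to observe that, for designs, this uniqueness argument needs no matrix theory and can replace the sufficiency proof altogether. We have not seen the equivalence theorem proved in this way. None of the results just cited is assumed below.

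Section 2 fixes the notation. Section 3 states the characterization and its consequences, and Section 4 contains closing remarks. All proofs are given in the Supplementary Materials.

## 2. Preliminary Setup

Let $X$ be the $2^k\times(d+1)$ model matrix, $d\ge1$, with rows $\mathbf x_1',\ldots,\mathbf x_{2^k}'$. The link function and the assumed parameter values determine a weight $w_i\ge0$ for each row. An *allocation* is a vector $\mathbf p=(p_1,\ldots,p_{2^k})'$ of nonnegative numbers with sum one. With $\mathbf u_i=\sqrt{w_i}\,\mathbf x_i$ and $W=\operatorname{diag}\{w_ip_i\}$, its information matrix and criterion value are
$$
M(\mathbf p)=X'WX=\sum_i p_i\mathbf u_i\mathbf u_i',\qquad f(\mathbf p)=|M(\mathbf p)|.
$$
An allocation maximizing $f$ is called (locally) *D-optimal*. One exists because $f$ is continuous and the set of allocations is compact.

Suppose $f(\mathbf p)>0$. Then every $p_i<1$, since otherwise $M(\mathbf p)$ would have rank at most one. For $0\le z\le1$, let $\mathbf p[i,z]$ be the allocation with $i$th entry $z$ and with $j$th entry $p_j(1-z)/(1-p_i)$ for $j\ne i$. Put
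$$
f_i(z)=f(\mathbf p[i,z]),\qquad t_i(\mathbf p)=\mathbf u_i'M(\mathbf p)^{-1}\mathbf u_i .
$$

We will use the rank-one formula
$$
|A+\mathbf a\mathbf b'|=|A|\,(1+\mathbf b'A^{-1}\mathbf a)\qquad(A\text{ invertible}).\tag{2.1}
$$
To verify it, factor out $A$ and expand $|I+\mathbf c\mathbf b'|$, where $\mathbf c=A^{-1}\mathbf a$, by linearity in the columns. Terms containing $\mathbf c$ twice vanish, and $1+\sum_j b_jc_j$ remains.

## 3. Locally D-Optimal Designs

### 3.1 Characterization of optimal allocations

The main result is the following theorem of YMM.

**Theorem 3.1.** *An allocation $\mathbf p$ with $f(\mathbf p)>0$ is D-optimal precisely when every index $i\in\{1,\ldots,2^k\}$ satisfies either*

*(i) $p_i=0$ and $f_i\left(\tfrac12\right)\le\dfrac{d+2}{2^{d+1}}\,f(\mathbf p)$, or*

*(ii) $0<p_i\le\dfrac1{d+1}$ and $f_i(0)=\dfrac{1-p_i(d+1)}{(1-p_i)^{d+1}}\,f(\mathbf p)$.*

**Remark 3.1.** The idea of the proof is visible for positive numbers $a$ and $b$. If $b/a+a/b\le2$, then
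$$ab\,(a^{-1}-b^{-1})^2=b/a+a/b-2\le0,$$
so $a=b$. We make the same calculation with two information matrices. The conditions on the candidate bound the first ratio, and the same conditions on an optimal design bound the second.

**Remark 3.2.** The proof allows zero weights and does not use the fact that the entries of $X$ are $\pm1$. It therefore applies to any finite set of design points. Replacing $w_i$ by its prior expectation gives the result for the EW D-optimal designs of YMM.

The proof also yields two classical facts with no further work.

**Corollary 3.1.** *Let $f(\mathbf p)>0$. If each $f_i$ attains its maximum at $z=p_i$, then $\mathbf p$ is D-optimal, and every D-optimal allocation has information matrix $M(\mathbf p)$.*

We next recover Theorem 3.1.2 of YMM on designs with $d+1$ support points. Write $X[\mathbf I]$ for the submatrix of $X$ formed by the rows in an index set $\mathbf I$.

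**Theorem 3.2.** *Let all $w_i$ be positive, and let $\mathbf I$ be a set of $d+1$ indices with $|X[\mathbf I]|\ne0$. The uniform allocation on $\mathbf I$ is D-optimal precisely when*
$$
\sum_{j\in\mathbf I}\frac{|X[\{i\}\cup\mathbf I\setminus\{j\}]|^2}{w_j}\le\frac{|X[\mathbf I]|^2}{w_i}\qquad\text{for all }i\notin\mathbf I .
$$

### 3.2 Convergence of the lift-one algorithm

A *lift* at $i$ replaces $\mathbf p$ by $\mathbf p[i,z_*]$, where $z_*$ maximizes $f_i$ on $[0,1]$. A *sweep* performs one lift at each index, in any order. The lift-one algorithm of YMM repeats sweeps in random orders. By Corollary 3.1, an allocation with $f>0$ that no lift improves is D-optimal.

YMM proved convergence for a modified algorithm, in which every tenth sweep is replaced by the best single lift, and left the unmodified case unproved. The following statement covers both versions. Its proof is the standard compactness argument for coordinate ascent (Zangwill (1969)).

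**Theorem 3.3.** *Let $\mathbf p^0,\mathbf p^1,\ldots$ be allocations with $0<f(\mathbf p^0)\le f(\mathbf p^1)\le\cdots$. Suppose that $\mathbf p^{n+1}$ results from $\mathbf p^n$ by a sweep for infinitely many $n$. Then $f(\mathbf p^n)\to\max f$, and $M(\mathbf p^n)$ converges to the optimal information matrix.*

## 4. Discussion

The proof of Theorem 3.1 uses formula (2.1), the derivative of a polynomial in one variable, the existence of a maximizer, and a sum of squares. The simplification lies in the sufficiency half. If the determinant inequality is quoted as known, the classical argument is also only a few lines long. The present argument is a few lines long with nothing left to quote.

The classical inequality remains useful for a different purpose, since it bounds the efficiency of a design that violates the conditions. Our proof gives no such bound. Also, Theorem 3.3 gives no rate of convergence, and it does not assert that the allocations themselves converge when the optimum is not unique.

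---

## Supplementary Materials

### Connection with the classical proof

In the notation of Section 2, the Kiefer–Wolfowitz condition reads
$$
t_i(\mathbf p)\le d+1\ \text{ for all }i,\quad\text{with equality whenever }p_i>0.\tag{S.1}
$$
Route 3 of the Introduction proves its sufficiency as follows. Given any allocation $\mathbf q$, form $C=M(\mathbf p)^{-1/2}M(\mathbf q)M(\mathbf p)^{-1/2}$, diagonalize it, and apply the arithmetic–geometric mean inequality to its $d+1$ eigenvalues. This gives
$$f(\mathbf q)/f(\mathbf p)=|C|\le\{\operatorname{tr}C/(d+1)\}^{d+1}\le1.$$
That route needs Steps 1 and 2 below as well. Step 3 replaces the matrix square root, the spectral theorem and the inequality of means.

### Proofs

**Proof of Theorem 3.1:** Write $t_i=t_i(\mathbf p)$ and $\alpha=(z-p_i)/(1-p_i)$. The information matrix of $\mathbf p[i,z]$ is $(1-\alpha)M(\mathbf p)+\alpha\mathbf u_i\mathbf u_i'$, so (2.1) gives
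$$
f_i(z)=(1-\alpha)^d\,(1-\alpha+\alpha t_i)\,f(\mathbf p).\tag{S.2}
$$
(At $z=1$ both sides are zero.)

*Step 1: The conditions of the theorem are equivalent to (S.1).* If $p_i=0$, then (S.2) gives $f_i(\tfrac12)=(1+t_i)f(\mathbf p)/2^{d+1}$, so (i) says that $t_i\le d+1$. If $p_i>0$, then (S.2) gives $f_i(0)=(1-p_it_i)f(\mathbf p)/(1-p_i)^{d+1}$, so the equation in (ii) says that $t_i=d+1$. In that case the bound $p_i\le1/(d+1)$ is automatic, because
$$t_i=\sum_jp_j\{\mathbf u_j'M(\mathbf p)^{-1}\mathbf u_i\}^2\ge p_it_i^2.$$

*Step 2: Necessity.* If $\mathbf p$ is D-optimal, then each $f_i$ is maximal at $z=p_i$, that is, at $\alpha=0$. The derivative of (S.2) with respect to $\alpha$ at that point is $(t_i-d-1)f(\mathbf p)$. It must be nonpositive because $p_i<1$, and zero if also $p_i>0$. This is (S.1).

*Step 3: Sufficiency.* Let $\mathbf p$ satisfy (S.1), and let $\mathbf q$ be any D-optimal allocation. Then $f(\mathbf q)\ge f(\mathbf p)>0$, so $\mathbf q$ also satisfies (S.1), by Step 2. Put $A=M(\mathbf p)$, $B=M(\mathbf q)$ and $H=A^{-1}-B^{-1}$. The matrix $H$ is symmetric and $AHB=B-A$. Hence
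$$
\begin{aligned}
\sum_{i,j}p_iq_j(\mathbf u_i'H\mathbf u_j)^2
&=\operatorname{tr}(AHBH)=\operatorname{tr}(BA^{-1}+AB^{-1}-2I)\\
&=\sum_jq_j\,t_j(\mathbf p)+\sum_ip_i\,t_i(\mathbf q)-2(d+1)\ \le\ 0 .
\end{aligned}
$$
Thus $\mathbf u_i'H\mathbf u_j=0$ whenever $p_iq_j>0$, and so
$$
B-A=AHB=\sum_{i,j}p_iq_j\,(\mathbf u_i'H\mathbf u_j)\,\mathbf u_i\mathbf u_j'=0 .
$$
Therefore $f(\mathbf p)=f(\mathbf q)$, and $\mathbf p$ is D-optimal. $\Box$

**Proof of Corollary 3.1:** Step 2 derives (S.1) using only the fact that each $f_i$ is maximal at $p_i$. Step 3 then gives $M(\mathbf p)=M(\mathbf q)$ for every D-optimal $\mathbf q$. $\Box$

**Proof of Theorem 3.2:** The uniform allocation $\mathbf p$ on $\mathbf I$ has
$$M(\mathbf p)=\frac1{d+1}X[\mathbf I]'\operatorname{diag}\{w_j:j\in\mathbf I\}\,X[\mathbf I],$$
so $f(\mathbf p)>0$. Writing $\mathbf x_i=\sum_{j\in\mathbf I}c_j\mathbf x_j$, we obtain
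$$t_i(\mathbf p)=(d+1)\,w_i\sum_{j\in\mathbf I}c_j^2/w_j.$$
For $i\in\mathbf I$ this equals $d+1$. For $i\notin\mathbf I$, Cramer's rule gives $c_j^2=|X[\{i\}\cup\mathbf I\setminus\{j\}]|^2/|X[\mathbf I]|^2$. The stated inequalities are therefore exactly (S.1). $\Box$

**Proof of Theorem 3.3:** We first show that $f_i$ has only one maximizer when $f(\mathbf p)>0$. By (S.2), $f_i'(z)=(1-z)^{d-1}\ell(z)$, where $\ell$ is a polynomial of degree at most one. Since $f_i(1)=0<f_i(p_i)$, the polynomial $\ell$ is not identically zero, and $z=1$ is not a maximizer. Two maximizers $z_1<z_2<1$ would force $\ell$ to vanish at $z_2$ and, by Rolle's theorem, at a point of $(z_1,z_2)$. This is impossible.

Let $L=\lim f(\mathbf p^n)>0$ and $N=2^k$. There are finitely many orders, and the set of allocations is compact. We can therefore choose a subsequence of sweeps with a common order $i_1,\ldots,i_N$, along which the allocation after $s$ lifts converges to some $\mathbf r_s$, for each $s=0,\ldots,N$. By monotonicity, $f(\mathbf r_s)=L$ for all $s$.

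The map $(\mathbf p,z)\mapsto\mathbf p[i,z]$ is continuous wherever $f(\mathbf p)>0$. Passing to the limit in the relations that define a lift thus shows that $\mathbf r_s$ is a lift of $\mathbf r_{s-1}$ at $i_s$. These two allocations have the same value of $f$, so uniqueness of the maximizer gives $\mathbf r_s=\mathbf r_{s-1}$. Hence no lift improves $\mathbf r_0$, and Corollary 3.1 gives $L=\max f$.

Every limit point of $(\mathbf p^n)$ is consequently D-optimal. By Corollary 3.1 all these limit points have the same information matrix, and by compactness $M(\mathbf p^n)$ converges to it. $\Box$
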